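# A Short Extremal Proof of Convergence for Swarm Distribution Guidance with Transition Probabilities Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Jang, Shin and Tsourdos for probabilistic swarm distribution guidance. In that theorem, an agent follows vanishing perturbations of irreducible stochastic matrices that have positive diagonals and share a positive stationary distribution. The original proof relies on a time-uniform lower bound on the positive transition probabilities. The statement omits this bound, and a two-bin example shows that it is false as printed. With the bound made explicit, we prove convergence by choosing one extremal set of bins and applying one inequality. No matrix product, contraction estimate or ergodic theorem is used. The same argument shows that local and global convergence are equivalent on connected bin topologies. It also covers asynchronous operation, given the lower bound, summable perturbations and recurring connectivity. For summable perturbations, an appendix determines exactly when convergence from all initial times and states survives without the bound.

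## I. Introduction

This paper concerns the *swarm distribution guidance problem*, in which many identical agents must spread over finitely many bins according to a desired distribution $\Theta$. Each agent moves according to a Markov matrix, which is either fixed in advance [2] or updated by feedback [3]. Jang, Shin and Tsourdos [1] proposed a framework whose feedback comes only from neighbouring bins. Their main result [1, Theorem 1] asserts that four design requirements make the stochastic state of every agent converge to $\Theta$.

Three routes to such a result are available. The *ergodicity-based* route, taken in [1] following [3], establishes primitivity and asymptotic homogeneity. It then invokes two theorems and a corollary from Seneta [4, Ch. 4] to obtain a limit and identify it.

The *minorisation-based* route is Doeblin's classical argument (see [4]). For $n$ bins, one bounds below all entries of a product of $n-1$ consecutive matrices and deduces that the product is a contraction. One then estimates the perturbation accumulated in each block and solves the resulting recursive inequality.

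The *spectral* route uses singular values, as in Saloff-Coste and Zúñiga [5] and, recently for doubly stochastic matrices, Bouthat et al. [6]. It avoids blocks, but needs a uniform singular-value gap and a similar perturbed recursion.

This paper gives a proof that needs none of these intermediate results. We select a largest set of bins among those that are worst supplied in the long run. A single step of the dynamics shows that this set contains every bin, which forces convergence. The argument also replaces the rank computations behind the local-to-global theorem [1, Theorem 2]. Unlike the minorisation and spectral routes, it gives no convergence rate.

One correction is unavoidable. The proof in [1] uses a lower bound on the positive transition probabilities that is uniform in time. This bound does not follow from the four requirements, and without it the conclusion can fail. We therefore state it as a hypothesis, in a form that covers every sequence to which the original proof applies. The Appendix treats the sequences that lack the bound.

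Section II fixes the model and explains the correction. Section III contains the main proof and the local-to-global theorem. Section IV checks the lower bound for concrete policies, Section V treats asynchronous operation, and Section VI concludes.

### Notations

Vectors are row vectors. A stochastic vector has nonnegative entries with sum one. For a vector $v$, a matrix $P$ and a set $Y$ of indices,
$$v(Y):=\sum_{i\in Y}v[i],\qquad P(i,Y):=\sum_{l\in Y}P[i,l].$$
The indicator of $Y$ is $\mathbf 1_Y$. Limits and $o(1)$ terms refer to $k\to\infty$. Each agent is treated separately, so the agent index is omitted.

## II. Preliminaries

### A. Definitions

The model below is that of [1].

**Definition 1** (*Bins and desired distribution*). The set of bins is $\mathcal B=\{1,\dots,n\}$. The desired distribution $\Theta$ is a stochastic vector with $\Theta_{\min}:=\min_i\Theta[i]>0$.

**Definition 2** (*Connectivity*). The connectivity at time $k$ is a symmetric matrix $C_k\in\{0,1\}^{n\times n}$ with unit diagonal and connected graph. The neighbourhood of bin $i$ is $\mathcal N_k(i):=\{l:C_k[i,l]=1\}$.

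**Definition 3** (*Stochastic state*). From an arbitrary stochastic vector $x_{k_0}$, the state of an agent evolves by
$$x_{k+1}=x_kM_k,\qquad M_k=(I-W_k)P_k+W_kS_k. \tag{1}$$
The primary and secondary guidance matrices $P_k$ and $S_k$ are row-stochastic. The matrix $W_k$ is diagonal, with entries $\omega_k[i]\in[0,1)$ satisfying $\omega_k[i]\le w_k:=e^{-\tau k}$ for some $\tau>0$.

Since $M_k-P_k=W_k(S_k-P_k)$, every stochastic vector $x$ and every $Y\subseteq\mathcal B$ satisfy
$$|(xM_k)(Y)-(xP_k)(Y)|\le w_k. \tag{2}$$

Like [1, Theorem 1], our results on $x_k$ concern the recursion (1). They hold for each sequence of matrices that meets the hypotheses, whatever feedback produced it.

### B. Problem Statement

The goal is to prove $x_k\to\Theta$. The design requirements of [1] are the following, for every $k\ge k_0$.

- **(R1)** Each row of $P_k$ sums to one.
- **(R2)** $P_k[i,i]>0$ for all $i$.
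- **(R3)** $\Theta P_k=\Theta$.
- **(R4)** $P_k[i,l]>0$ if $C_k[i,l]=1$, and $P_k[i,l]=0$ otherwise.

**Remark 1** (*The requirements alone do not suffice*). Take $n=2$, $\Theta=(\frac12,\frac12)$, $W_k=0$, $x_0=(1,0)$ and
$$P_k=\begin{pmatrix}1-a_k&a_k\\a_k&1-a_k\end{pmatrix},\qquad a_k=2^{-k-3}.$$
Then (R1)–(R4) hold. However, $x_{k+1}[2]\le x_k[2]+a_k$, so $x_k[2]\le\frac14$ for all $k$.

The missing hypothesis enters [1] as item 4 of its Lemma 5, which asserts that the positive entries of all the $M_k$ have a common positive lower bound. The justification there gives a bound only for each $k$ separately. We use the following condition.

**Assumption 1** (*Lower bound*). There is $\gamma>0$ such that, for all sufficiently large $k$, $P_k[i,l]\ge\gamma$ whenever $C_k[i,l]=1$.

This asks no more than the original proof does. Suppose that all positive entries of the $M_k$ are at least $\gamma'>0$. If $C_k[i,l]=1$, then $M_k[i,l]>0$ by (R4) and $\omega_k[i]<1$. Hence (2) gives $P_k[i,l]\ge\gamma'-w_k\ge\gamma'/2$ for large $k$.

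## III. Convergence through an Extremal Set of Bins

### A. The Inspiration

The starting point is the discrete maximum principle: if a weighted average attains the smallest possible value, so does every term with positive weight. The accompanying growth of a set along edges is familiar from the proof that $(I+A)^{n-1}$ is positive for an irreducible nonnegative matrix $A$ [7, Ch. 8]. Arguments that follow extreme values through a network are also standard in consensus theory, for example in [8], [9]. These ideas are not new. Our contribution is to apply them to lower limits indexed by *sets* of bins, which removes the need to iterate the dynamics.

### B. Fundamental Idea of the Proof

We score a set $Y$ by the lower limit of $x_k(Y)/\Theta(Y)$. Sets are needed because two bins may approach their lower limits at different times. A set attains the least score only if all its bins come close to that score simultaneously. When this happens, their neighbours must have been close to it one step earlier. A largest set of least score can therefore have no neighbour outside itself.

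### C. Analysis

**Theorem 1.** *Under (R1)–(R4) and Assumption 1, the process (1) satisfies $x_k\to\Theta$ from every initial state.*

*Proof.* For each nonempty $Y\subseteq\mathcal B$, let
$$\rho(Y):=\liminf_{k}\frac{x_k(Y)}{\Theta(Y)}.$$
Let $c$ be the least of these numbers, let $Z$ be a largest set with $\rho(Z)=c$, and put $d_k:=x_k-c\Theta$. Then
$$\liminf_k d_k(Y)=(\rho(Y)-c)\,\Theta(Y) \tag{3}$$
is nonnegative for every $Y$, zero for $Y=Z$, and positive for $Y\supsetneq Z$. In particular, $d_k[i]\ge-o(1)$ for every bin $i$.

Suppose that $Z\ne\mathcal B$. By Definition 2, the set $Y_k:=\bigcup_{l\in Z}\mathcal N_k(l)$ strictly contains $Z$. By Assumption 1, $P_k(i,Z)\ge\gamma$ for all $i\in Y_k$ when $k$ is large. Hence (2) and (R3) give
$$d_{k+1}(Z)=\sum_i d_k[i]\,P_k(i,Z)+o(1)\ \ge\ \gamma\,d_k(Y_k)-o(1). \tag{4}$$
The inequality holds because the discarded part is a combination of the $d_k[i]$ with coefficients $P_k(i,Z)-\gamma\mathbf 1_{Y_k}(i)\in[0,1]$.

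The left side of (4) has lower limit zero. The right side has a positive lower limit by (3), since $Y_k$ ranges over finitely many strict supersets of $Z$. This contradiction shows that $Z=\mathcal B$, so $c=\rho(\mathcal B)=1$. The entries of $d_k=x_k-\Theta$ are thus at least $-o(1)$ and sum to zero. They therefore all tend to zero. ∎

**Remark 2** (*What the proof uses*). The topology may change at every step, and reversibility is not needed. The perturbation enters only through $w_k\to0$, so it may decay arbitrarily slowly.

The same argument justifies local feedback. For a sequence $\mu_k$ of swarm distributions, define the current and desired local densities
$$\bar\mu_k[l]:=\frac{\mu_k[l]}{\mu_k(\mathcal N_k(l))},\qquad \bar\Theta_k[l]:=\frac{\Theta[l]}{\Theta(\mathcal N_k(l))}.$$
If the first denominator vanishes, $\bar\mu_k[l]$ may be given any value in $[0,1]$.

**Theorem 2.** *Let $\Theta$ and $C_k$ be as in Definitions 1 and 2, and let $\mu_k$ be stochastic vectors. Then $\bar\mu_k-\bar\Theta_k\to0$ if and only if $\mu_k\to\Theta$.*

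*Proof.* If $\mu_k\to\Theta$, then $\bar\mu_k-\bar\Theta_k\to0$ because $\Theta(\mathcal N_k(l))\ge\Theta_{\min}$.

Conversely, suppose that $\bar\mu_k-\bar\Theta_k\to0$, and put $K_k[i,l]:=C_k[i,l]\,\bar\Theta_k[l]$. Then $\Theta K_k=\Theta$, and $\Theta_{\min}C_k\le K_k\le C_k$ entrywise. Moreover,
$$\mu_k[l]-(\mu_kK_k)[l]=(\bar\mu_k[l]-\bar\Theta_k[l])\,\mu_k(\mathcal N_k(l))\to0.$$
Define $c,Z,d_k,Y_k$ as in the preceding proof, with $\mu_k$ in place of $x_k$. Then
$$d_k(Z)=\sum_i d_k[i]\,K_k(i,Z)+o(1)\ \ge\ \Theta_{\min}\,d_k(Y_k)-o(1),$$
where the discarded coefficients now lie in $[0,n]$. This contradicts (3) unless $Z=\mathcal B$. Hence $c=1$, and $\mu_k\to\Theta$ as before. ∎

Taking constant sequences shows that $\bar\mu=\bar\Theta$ holds exactly when $\mu=\Theta$. This is the case obtained by rank computations in [1].

## IV. Implementation Examples

This section shows that Assumption 1 holds in natural implementations.

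### A. Example I: Policies Computed from Bin Counts

Suppose that the number of agents is bounded, and that $P_k$ is a fixed function of the bin counts and of $C_k$. Only finitely many matrices can then occur. If they satisfy (R1)–(R4), their smallest positive entry serves as $\gamma$, and Theorem 1 applies.

### B. Example II: The Minimum-Expense Policy

The basic policy of [1, Section IV-A] has off-diagonal entries
$$P_k[i,l]=C_k[i,l]\,\epsilon_M\,\Theta[l]\,\max(\bar\xi_k[i],\bar\xi_k[l])\,f_k[i,l],$$
and its diagonal completes each row sum to one. Here $\epsilon_M\in(0,1]$, the gains $\bar\xi_k[i]$ lie in $[\epsilon_\xi,1]$ with $\epsilon_\xi>0$, and $f_k[i,l]\in(0,1]$ is a symmetric factor determined by travelling expenses.

Suppose that $f_k[i,l]\ge f_{\min}>0$, as holds for time-invariant expenses. We have $\Theta[i]P_k[i,l]=\Theta[l]P_k[l,i]$ and $P_k[i,i]\ge\Theta[i]$. Thus (R1)–(R4) and Assumption 1 hold, with $\gamma=\epsilon_M\epsilon_\xi f_{\min}\Theta_{\min}$.

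The quorum model of [1] changes only $S_k$ and $W_k$, so it can be added to either example.

## V. Asynchronous Implementation

In [1, Section V], transitions to and from bins that are not ready are cancelled, and their probabilities are moved to the diagonal. Suppose, as in the analysis there, that the synchronous matrix satisfies $\Theta[i]P_k[i,l]=\Theta[l]P_k[l,i]$. Cancellation preserves these equations, and hence (R3). It also preserves any lower bound on the positive entries. The next theorem therefore gives [1, Theorem 3] under Assumption 1, with $P_k$ now denoting the matrix after cancellation.

**Theorem 3.** *In (1), suppose that (R1)–(R3) hold and that, for large $k$, all positive entries of $P_k$ are at least some fixed $\gamma>0$. Suppose also that there are infinitely many disjoint time intervals, of arbitrary lengths, in each of which the union of the graphs of the $P_k$ is strongly connected. Then $x_k\to\Theta$ from every initial state.*

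*Proof.* Define $c,Z,d_k$ as in Theorem 1. It again suffices to rule out $Z\ne\mathcal B$. In that case, call $k$ *active* if $P_k(i,Z)>0$ for some $i\notin Z$. By connectivity, infinitely many instants are active.

At late active instants, (4) holds with $Y_k=Z\cup\{i\}$. By (3), there is therefore $\delta>0$ such that $d_{k+1}(Z)\ge\delta$ for all sufficiently late active $k$.

At an inactive instant, (R3) gives $\Theta(Z)=\sum_{i\in Z}\Theta[i]P_k(i,Z)$. Hence $P_k(i,Z)=\mathbf 1_Z(i)$ for all $i$, and (2) yields $d_{k+1}(Z)\ge d_k(Z)-w_k$.

Let $a(k)$ be the last active instant before $k$. For large $k$,
$$d_k(Z)\ge\delta-\sum_{s>a(k)}w_s.$$
The sum tends to zero because $a(k)\to\infty$ and $\sum_s w_s<\infty$. This contradicts $\liminf_k d_k(Z)=0$. ∎

## VI. Conclusion

This paper proved the convergence theorem of Jang, Shin and Tsourdos, with its implicit lower bound made explicit, by applying one inequality to a largest set of least score. The same choice of set gave the local-to-global theorem and, under the lower bound, the asynchronous theorem. The argument is qualitative, so minorisation or spectral estimates remain the appropriate tools when a rate is required.

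## Appendix

### A. Convergence without Assumption 1

This appendix is not needed for Theorems 1–3. It identifies exactly what (R1)–(R4) lack.

The criterion below is a form of the absolute infinite flow property of Touri and Nedić [10] and the infinite jet-flow property of Bolouki and Malhamé [11]. The former work characterises ergodicity of doubly stochastic chains. The latter covers a wider class by means of Sonin's decomposition-separation theorem. We claim no novelty for the criterion, and derive it directly from the scores $\rho$.

**Definition 4** (*Trap*). A *trap* is a sequence of sets $Y_k\subseteq\mathcal B$, defined for all large $k$, such that $\Theta(Y_k)$ is a constant $\theta\in(0,1)$ and
$$\sum_k\varphi_k<\infty,\qquad \varphi_k:=\sum_{i\in Y_k}\Theta[i]\,P_k(i,\mathcal B\setminus Y_{k+1}).$$

**Theorem 4.** *Under (R1) and (R3), the process (1) converges to $\Theta$ from every initial time and state if and only if there is no trap.*

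*Proof.* Write $r_k[i]:=x_k[i]/\Theta[i]$. Whenever $\Theta(Y_k)=\Theta(Y_{k+1})\in(0,1)$, (R3) shows that the inflow $\sum_{i\notin Y_k}\Theta[i]P_k(i,Y_{k+1})$ equals the outflow $\varphi_k$. With (2), this gives
$$x_{k+1}(Y_{k+1})-x_k(Y_k)\ \ge\ \varphi_k\Big(\min_{i\notin Y_k}r_k[i]-\max_{i\in Y_k}r_k[i]\Big)-w_k. \tag{5}$$

Suppose that there is a trap. Choose $k_1$ so late that $\sum_{k\ge k_1}(\varphi_k/\Theta_{\min}+w_k)<(1-\theta)/2$, and start with $x_{k_1}(Y_{k_1})=1$. By (5), $x_k(Y_k)\ge(1+\theta)/2$ for all $k\ge k_1$. Since $\Theta(Y_k)=\theta<1$, convergence fails.

Conversely, suppose that some trajectory does not converge to $\Theta$, and define $\rho,c,d_k$ as in Theorem 1. Then $c<1$, since $c\le\rho(\mathcal B)=1$ and equality would imply convergence. Put
$$\theta:=\max\{\Theta(Y):\rho(Y)=c\}\in(0,1),$$
and choose $t>c$ smaller than every value of $\rho$ other than $c$. Let
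$$Y_k:=\{i:r_k[i]<t\},\qquad H_k:=(t\Theta-x_k)(Y_k)=\max_{Y\subseteq\mathcal B}(t\Theta-x_k)(Y).$$
By (2) and (R3),
$$0\le H_{k+1}\le\sum_i(t\Theta[i]-x_k[i])\,P_k(i,Y_{k+1})+w_k\le H_k+w_k.$$
Thus $H_k+\sum_{s\ge k}w_s$ is nonincreasing, and $H_k$ converges.

For each nonempty $Y$, the upper limit of $(t\Theta-x_k)(Y)$ is $(t-\rho(Y))\Theta(Y)$. The largest of these numbers is $(t-c)\theta>0$, so $H_k\to(t-c)\theta$. Any set that occurs infinitely often as $Y_k$ must attain this largest value, and so has $\Theta$-mass $\theta$. Hence, for large $k$,
$$\Theta(Y_k)=\theta,\qquad d_k(Y_k)=(t-c)\theta-H_k\to0.$$
Since every $d_k[i]\ge-o(1)$, it follows that $\max_{i\in Y_k}r_k[i]\to c$. Outside $Y_k$ we have $r_k[i]\ge t$. The right side of (5) is therefore eventually at least $\frac12(t-c)\varphi_k-w_k$. The left side telescopes to a bounded sum, so $\sum_k\varphi_k<\infty$ and $(Y_k)$ is a trap. ∎

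**Corollary 1.** *Assume (R1)–(R4), and let $\gamma_k$ be the smallest positive entry of $P_k$. If $\sum_k\gamma_k=\infty$, the process (1) converges to $\Theta$ from every initial state.*

*Proof.* Let the sets $Y_k$ have constant $\Theta$-mass in $(0,1)$. If $Y_{k+1}=Y_k$, some edge of $C_k$ leaves this set. Otherwise, equality of the masses gives a bin $i\in Y_k\setminus Y_{k+1}$, and $P_k[i,i]>0$. In both cases $\varphi_k\ge\Theta_{\min}\gamma_k$, so there is no trap. ∎
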